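# An Unbiased Divergence without Wrong Minima in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cramér distance was proposed as a replacement for the Wasserstein metric because its sample gradients are unbiased. On the real line it has a second virtue: its only local minimum is the target distribution. We ask whether a loss computed from samples can have both virtues in $\mathbb R^d$. We first show that the usual symmetries forbid this. For $d\ge22$, every rotation-invariant, sum-invariant minibatch divergence has a wrong local minimum, however many samples it uses. Our main result is that both virtues can be kept once these symmetries are given up. We construct the *hierarchical Cramér distance*, an explicit kernel distance that extends the Cramér distance and has no wrong local minimum, for any target and in any dimension. Its kernel can be taken Lipschitz on bounded sets, with constants independent of the dimension. A quantitative version shows that a particle method using local moves and one sample per step reaches Wasserstein error $\varepsilon$ in $\varepsilon^{-O(d)}$ steps from every initialization.

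## 1 Introduction

Stochastic gradient descent (SGD) can miss a target distribution for two reasons. The sample gradients may be biased, or the true loss may have a local minimum away from the target. Bellemare et al. (2017a) showed that the Wasserstein metric suffers from the first problem. They recommended the Cramér distance and, for multivariate data, the energy distance.

This exchange may bring in the second problem. The Wasserstein loss can always be reduced by moving the model a short way along an optimal transport plan. On the line, the Cramér distance can also always be reduced by short moves. In general dimension, guarantees of this kind are available for the Coulomb kernel (Boufadène and Vialard, 2023), but that kernel is singular and its energy is infinite on empirical distributions. To our knowledge, no continuous kernel was known to be free of wrong minima in high dimension.

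In this paper we construct such a kernel in every dimension. We write the Cramér distance as a sum over dyadic scales and extend this formula to $\mathbb R^d$ by stochastic rounding. The result depends on a choice of grid, and we prove that some loss of symmetry is necessary.

## 2 Divergences and Their Minima

Distributions are on $\mathbb R^d$ and have compact support unless stated otherwise. We write $P$ for the target, $Q$ for the model, $\hat P_m$ for the empirical distribution of $m$ samples from $P$, and $w_p$ for the Wasserstein metrics. For a signed measure $\nu=\nu^+-\nu^-$ we write $\nu(f)=\int f\,d\nu$, and $\|\nu\|$ is its total variation norm.

### 2.1 Minibatch Divergences

A *minibatch divergence* is a function
$$\mathbf d(P,Q)=\mathbb E\,\ell(X,Y_1,\dots,Y_k)-\mathbb E\,\ell(X,X_1,\dots,X_k)\tag{1}$$
that is positive whenever $P\ne Q$. Here $X,X_i\sim P$ and $Y_i\sim Q$ are independent and $k$ is any integer. We require $\ell$ to be Lipschitz on bounded sets, with constant $o(\rho)$ on the ball of radius $\rho$ as $\rho\to\infty$.

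Examples include the energy distance and the squared maximum mean discrepancy (MMD; Gretton et al., 2012) of any Lipschitz characteristic kernel. In general $\mathbf d$ need not be symmetric, nor convex in $Q$.

### 2.2 Properties of a Divergence

Every minibatch divergence has *unbiased sample gradients*, in the following form:
$$\mathbb E\,\mathbf d(\hat P_m,Q)-\mathbf d(P,Q)\ \text{ does not depend on }Q.\tag{U}$$
Conversely, (U) with $m=1$ forces the form (1) as soon as $\mathbf d(\delta_x,Q)$ is an expectation over $k$ model samples.

Following Bellemare et al. (2017a), $\mathbf d$ is *sum invariant* if for every distribution $A$,
$$\mathbf d(P*A,Q*A)\le\mathbf d(P,Q).\tag{I}$$
It has property **(R)** if it is unchanged when $P$ and $Q$ undergo the same rotation.

We call $Q\neq P$ a *wrong minimum* if, for some $\delta>0$,
$$\mathbf d(P,Q)\le\mathbf d(P,Q')\quad\text{whenever }w_\infty(Q,Q')\le\delta .$$
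At a wrong minimum the model may split its mass in any way and move each piece by up to $\delta$, yet it cannot improve. We say that $\mathbf d$ has property **(N)** if no target has a wrong minimum.

This is the usual notion of local minimum for interaction energies (Balagué et al., 2013). For finite $p$, a $w_p$-neighbourhood of $Q$ contains mixtures of $Q$ with $P$, so it cannot detect the barriers that stop moving particles.

## 3 Wrong Minima of Invariant Divergences

The Wasserstein metric has (I), (R) and (N). In high dimension no minibatch divergence has all three. All proofs are in the appendix.

**Theorem 1.** *Let $d\ge22$. Every minibatch divergence on $\mathbb R^d$ with properties (I) and (R) has a wrong minimum for some compactly supported target.*

The threshold does not depend on $k$ or $\ell$, and we do not claim that it is optimal. The proof shows that sum invariance makes even a rough loss smooth along families of high-dimensional spheres. This smoothness lets us build wells that hold the model in place.

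### Wrong Minima in the Literature

Arbel et al. (2019) introduced the MMD gradient flow and proposed injecting noise to escape bad equilibria. Boufadène and Vialard (2023) treat the Coulomb kernel, and review the one-dimensional case, where the Cramér distance is convex along transport geodesics. Chizat et al. (2026) prove global convergence for the Coulomb kernel and local convergence for smoother Riesz kernels.

Other results restrict the model, the target or the dynamics. Rosenzweig et al. (2026) study energy kernels and give conditions under which an absolutely continuous critical point equals the target. Lin and Rigollet (2026) prove convergence to the uniform target. Desai et al. (2026) obtain convergence by letting mass jump. Property (N) concerns all targets and all models, including singular ones, and allows only local moves.

## 4 The Hierarchical Cramér Distance

### 4.1 Definition and Analysis

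For $j\in\mathbb Z$ let $h_j=2^{-j}$ and $G_j=h_j\mathbb Z^d$. Round $x$ to $G_j$ using one uniform variable $\tau\in[0,1)$ for all coordinates:
$$R_j(x)=h_j\lfloor x/h_j+\tau\mathbf 1\rfloor .$$
For $v\in G_j$ this defines the hat function
$$\varphi_{j,v}(x):=\Pr\{R_j(x)=v\}=\big(1-\|x-v\|_\circ/h_j\big)^+,$$
where $\|x\|_\circ=\max(0,x_1,\dots,x_d)-\min(0,x_1,\dots,x_d)$ is a norm.

The *level* $j(v)$ of a dyadic point $v\ne0$ is the least $j$ with $v\in G_j$. We keep one hat for each such point, $\varphi_v:=\varphi_{j(v),v}$, and write $h_v=h_{j(v)}$. For $1\le\alpha<2$, the *hierarchical Cramér distance* is
$$D_\alpha(P,Q):=\frac12\sum_{v\ne0}h_v^\alpha\,\big(Q(\varphi_v)-P(\varphi_v)\big)^2 .\tag{2}$$
This is the squared MMD of the kernel $k_\alpha(x,y)=\frac12\sum_vh_v^\alpha\varphi_v(x)\varphi_v(y)$. A point activates at most $d+1$ hats per level, and these are found by sorting its fractional coordinates.

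The ingredients are classical. The $\varphi_v$ form the hierarchical basis (Yserentant, 1986) of the triangulation of Freudenthal (1942). The kernel is the covariance of a midpoint displacement field (Fournier et al., 1982). For $d=1$ the rounding is the categorical projection of Bellemare et al. (2017b). Multiscale histograms were used to approximate $w_1$ by Indyk and Thaper (2003). Our contribution is the analysis of the minima of (2).

**Proposition 1.** *On distributions with finite first moment, $D_\alpha$ is finite and vanishes only when $P=Q$. With constants $C_\alpha$ independent of $d$:*

- ***Cramér distance.** For $d=\alpha=1$, $D_1(P,Q)=\int(F_P-F_Q)^2\,dx$.*
- ***Scale sensitivity.** Dilating both distributions by $2$ multiplies $D_\alpha$ by $2^\alpha$.*
- ***Unbiasedness.** If $\mathbb E|X|^\alpha<\infty$, then (U) holds, and the difference in (U) lies between $0$ and $C_\alpha\mathbb E|X|^\alpha/m$.*
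- ***Bounded gradients.** For $\alpha>1$, $|k_\alpha(x,y)-k_\alpha(x',y)|\le C_\alpha|y|^{\alpha-1}|x-x'|$. In particular, $D_\alpha$ is then a minibatch divergence with $k=2$.*

We can now state the main result.

**Theorem 2.** *Let $d\ge1$ and $1\le\alpha<2$, and let $P\ne Q$ have finite first moments. For every $\delta>0$ there is a $Q'$ with*
$$w_\infty(Q,Q')\le\delta\qquad\text{and}\qquad D_\alpha(P,Q')<D_\alpha(P,Q).$$
*Hence minibatch divergences with property (N) exist in every dimension.*

The reason is that each number $Q(\varphi_v)-P(\varphi_v)$ plays two roles. It measures the excess of model mass near $v$. It also measures how far the first variation of the loss bulges upward at $v$, along the edge that $v$ bisects. Excess mass can rest on a bulge only if further excess mass holds it there at finer scales. A stopping time argument shows that this cannot continue through all scales.

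### 4.2 Comparison to the 1-Wasserstein Metric

Theorem 2 has a quantitative form on a lattice. Let $K=[0,1]^d$, fix $L\ge1$, and put $h=h_L$ and $V=G_L\cap K$. Here and in Section 5, $w_1$ uses the sup norm. The lattice directions are
$$\mathcal N=\{\pm\mathbf 1_S:\ \emptyset\ne S\subseteq\{1,\dots,d\}\}.$$
The first variation of $D_\alpha(P,\cdot)$ at $Q$ is $2U$, where $U(x)=\int k_\alpha(x,y)\,(Q-P)(dy)$. For $Q$ on $V$, define the downhill slope and its mean:
$$s(v)=\max_{e\in\mathcal N,\ v+he\in K}\frac{(U(v)-U(v+he))^+}{h},\qquad\Gamma=\sum_{v\in V}Q(v)\,s(v).$$

**Theorem 3.** *For every $P$ on $K$ and every $Q$ on $V$,*
$$w_1(P,Q)\le h+3(L+3)\,|V|^{3/2}\sqrt{\Gamma/h}.$$

A model that is far from the target in the Wasserstein metric therefore always has a descent direction of polynomial size in $h$. No density bound is needed.

## 5 Descent from Single Samples

Let $D_\alpha^L$ be the sum (2) restricted to levels $j\le L$. Put
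$$c_*=\tfrac12\sum_{j\le0}h_j^{\alpha-2}\ge1,\qquad B=2c_*+1.$$
The model is the uniform distribution on particles $x_1,\dots,x_N\in V$.

> **Algorithm 1: one epoch.**
> 1. Draw independent uniform directions $e_i\in\mathcal N$. Set $e_i=0$ if $x_i+he_i\notin K$.
> 2. For $\lambda\in[0,1]^N$, let $Q_\lambda$ be uniform on the points $x_i+\lambda_ihe_i$.
> 3. From $\lambda=0$, take $T$ projected SGD steps of size $N/(2B\sqrt T)$ on $\lambda\mapsto D^L_\alpha(\delta_X,Q_\lambda)$. Each step uses one fresh $X\sim P$. Let $\bar\lambda$ be the average iterate.
> 4. Independently move each $x_i$ to $x_i+he_i$ with probability $\bar\lambda_i$.

**Theorem 4.** *Run $J$ epochs from any initialization, for any target $P$ on $K$. Let $\bar Q$ be the model at the start of a uniformly chosen epoch. Then*
$$\mathbb E\,w_1(P,\bar Q)\le h+C_\alpha\,4^d(L+3)\,h^{-3d/2-1}\Big(\frac1J+\frac1N+\frac1{\sqrt T}\Big)^{1/4}.$$

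Error $\varepsilon$ is thus reached with $\varepsilon^{-O(d)}$ particles and single-sample steps. An exponent linear in $d$ is unavoidable: for $d\ge3$, any method needs on the order of $\varepsilon^{-d}$ samples (Chewi et al., 2024, Theorem 2.15).

## 6 Conclusion

Unbiased sample gradients are compatible with the absence of wrong minima in every dimension, and two model samples suffice. In high dimension the price is sum invariance or rotation invariance. Our construction gives up both, and we do not know whether one of them can be kept. We also leave open the convergence of the continuous-time gradient flow of $D_\alpha$ and the best exponent in Theorem 4.

## A Proofs

Sections A.2–A.4 do not depend on Section A.1.

### A.1 Wrong Minima of Invariant Divergences

Let $M=k+1$. Let $H(\eta_1,\dots,\eta_M)$ be the integral of the symmetrization of $-\ell$ against $\eta_1\otimes\dots\otimes\eta_M$, and put $\Phi(Q)=H(Q,\dots,Q)$. We have the standard representation of a proper scoring rule (Gneiting and Raftery, 2007):
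$$\mathbf d(P,Q)=\Phi(P)-\Phi(Q)-\Phi'(Q)(P-Q).$$
Indeed, let $Q'=(1-t)Q+tP$ with $0<t<1$. Then $\mathbf d(\cdot,Q')-\Phi$ is affine, and $\mathbf d(\cdot,Q')$ has an interior minimum at $Q'$ on the segment $[Q,P]$. This gives the formula for $(P,Q')$, and we let $t\to0$.

For a distribution $R$ and measures $\mu,\eta$ of mass zero, the Hessian of $\Phi$ is
$$g_R(\mu,\eta)=M(M-1)H(\mu,\eta,R,\dots,R),\qquad g_R(\mu):=g_R(\mu,\mu).$$
Expanding (I) to second order gives
$$0\le g_{R*A}(\mu*A)\le g_R(\mu).\tag{3}$$
This holds first when $R+s\mu\ge0$ for small $s>0$. In general, mix a little of $|\mu|$ into $R$ and pass to the limit. By (3) and (R), $g$ is invariant under translations and rotations.

**Lemma 1.** *Let $S,A,B_0,B_1,B_2$ be distributions and $\mu$ a measure of mass zero, all supported in a fixed ball. Let $\vartheta$ be a distribution on the ball of radius $\rho$. Then*
$$\big|g_{S*A}\big(\mu*B_0,\,S*(B_1-B_2)\big)\big|\le C_\rho\,g_S(\mu)^{1/2}+C'_\rho\|\mu*\vartheta\|,$$
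*where $C'_\rho=o(\rho)$ as $\rho\to\infty$. Moreover, $g_S(\mu)>0$ unless $\mu=0$.*

*Proof.* Define $F_i(A_1,\dots,A_M)$ by evaluating $H$ with $\mu*A_i$ in slot $i$ and $S*A_l$ in every other slot $l$.

Suppose that $A_l$ is a difference of two distributions. The sum $\sum_{i\ne l}F_i$ is symmetric and multilinear in the other arguments. When these all equal one distribution $A'$, the sum is $g_{S*A'}(\mu*A',S*A_l)/M$. By (3) and Cauchy–Schwarz, this is $O(g_S(\mu)^{1/2})$. By polarization, the same bound holds when each other argument is a distribution or a difference of two.

We must bound $F_1(B_0,A,\dots,A,B_1-B_2)$. Write each of the first $M-1$ arguments as $\vartheta+(A_i-\vartheta)$ and expand. In each term, let $\mathcal J\ni M$ be the set of arguments of mass zero.

For $i\notin\mathcal J$, the Lipschitz bound in slot $M$ gives $|F_i|\le C'_\rho\|\mu*\vartheta\|$. This settles the case $1\notin\mathcal J$. It also shows that $\sum_{i\in\mathcal J\setminus\{l\}}F_i$ obeys the claimed bound for each $l\in\mathcal J$. If $1\in\mathcal J$, then $|\mathcal J|\ge2$, and these sums determine $F_1$ linearly. This proves the inequality.

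Now suppose $g_S(\mu)=0$ and $\mu\ne0$. Take $\vartheta$ uniform on the ball of radius $\rho$. Then $\|\mu*\vartheta\|=O(1/\rho)$, so the left side of the inequality vanishes. Choose $B_0=S$, $B_1-B_2$ proportional to $\mu$, and $A$ anywhere on $[B_1,B_2]$. Then $\Phi$ is affine on $[S*B_1,S*B_2]$, so $S*\mu=0$. This is impossible, since both Fourier transforms are nonzero entire functions. ∎

Write $\mathbb R^d=\mathbb R^4\times\mathbb R^n$, so that $n\ge18$. For $x=(u,y)$ put $z(x)=(u,|y|-1)\in\mathbb R^5$. For $|z|<1/2$, let $\sigma_z$ be the uniform distribution on the sphere $\{x:z(x)=z\}$.

Let $\mathbb B$ be the ball of radius $4$. On measures of mass zero on $\mathbb B$, define
$$\|\mu\|_g=\sup_Rg_R(\mu)^{1/2},$$
where $R$ ranges over distributions on $\mathbb B$. Each $g_R$ extends to the completion. By density, $g_R(\mu,\eta)$ remains weakly continuous in $R$ there.

**Lemma 2.** *The map $z\mapsto\sigma_z-\sigma_0$ is $C^4$ into this completion. The matrix $\big(g_{\sigma_0}(\partial^\gamma\sigma_0,\partial^{\gamma'}\sigma_0)\big)_{1\le|\gamma|,|\gamma'|\le4}$ is positive definite.*

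*Proof.* Fix a smooth $\vartheta$. Lemma 1 with $S=\delta_a$, $|a|\le1$, gives
$$\|\mu\|_g^2\le C\|\mu\|\big(g_{\delta_a}(\mu)^{1/2}+\|\mu*\vartheta\|\big).$$
Let $\Xi(x)$ be the vector $\delta_x-\delta_0$ in the Hilbert space of $g_{\delta_0}$ for $|x|\le5$, and zero otherwise. Then $g_{\delta_a}(\mu)=\|\int\Xi(x-a)\,\mu(dx)\|^2$. Averaging over $a$ and applying Plancherel's theorem,
$$\|\mu\|_g^2\le C\|\mu\|\Big[\Big(\int\|\hat\Xi(\xi)\|^2\,|\hat\mu(\xi)|^2\,d\xi\Big)^{1/2}+\|\mu*\vartheta\|\Big].\tag{4}$$
The weight $\|\hat\Xi\|^2$ is integrable, and it is radial by (R).

Take a smooth $\psi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,n$. Put $\psi_\lambda=\lambda^d\psi(\lambda\,\cdot)$. For $\lambda\ge1$ and $|\gamma|\le4$, consider
$$\mu=\partial^\gamma_z\sigma_z*(\psi_{2\lambda}-\psi_\lambda).$$
It satisfies $\|\mu\|\le C\lambda^4$ and $\|\mu*\vartheta\|\le C\lambda^{-n}$.

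The usual Bessel estimates bound the Fourier transform of $\partial_z^\gamma\sigma_z$ by $C(1+|\xi|)^4(1+|\xi'|)^{-(n-1)/2}$, where $\xi'$ is the component in $\mathbb R^n$. Since $|\xi'|^{-(n-1)}$ is integrable on the unit sphere, the mean of $|\hat\mu|^2$ over $|\xi|=s$ is at most
$$C\min(1,s/\lambda)^{2n}(1+s)^{9-n}\le C\lambda^{9-n}.$$
Now (4) gives $\|\mu\|_g^2\le C\lambda^{4+(9-n)/2}\le C\lambda^{-1/2}$, so these norms are summable over dyadic $\lambda$. Each dyadic piece is smooth in $z$, and $\|\sigma_z*\psi_\lambda-\sigma_z\|_g\to0$ by the Lipschitz bound. This proves the first claim.

Let $\Theta$ be a nontrivial combination of the $\partial^\gamma\sigma_0$. Testing against polynomials in $z(x)$ shows that $\Theta$ is nonzero as a generalized function. Let $b$ be a smooth compactly supported probability density, so that $\Theta*b\neq0$. Apply (3) to $\Theta*\psi_\lambda$ and let $\lambda\to\infty$. With Lemma 1 this gives $g_{\sigma_0}(\Theta)\ge g_{\sigma_0*b}(\Theta*b)>0$. ∎

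The next lemma takes the place of convexity in the model.

**Lemma 3.** *Let $Q_0,Q_1$ be distributions on $\mathbb B$. Put $\mu=Q_1-Q_0$, $Q_t=Q_0+t\mu$ and $\Delta^2=\mathbf d(Q_0,Q_1)$. Uniformly in $t\in[0,1]$ and $x,y\in\mathbb B$, the quantity $g_{Q_t}(\mu,\delta_x-\delta_y)$ is $O(\Delta)$, and its derivative in $t$ is $o(\Delta)$ as $w_1(Q_0,Q_1)\to0$.*

*Proof.* We use repeatedly that all norms on polynomials of degree at most $M$ are equivalent. Since $\Delta^2=\int_0^1t\,g_{Q_t}(\mu)\,dt$, we have $g_{Q_t}(\mu)\le C\Delta^2$. Hence $g_{Q_t}(\mu,\delta_x-\delta_y)$ and its derivative in $t$ are bounded by $C\Delta|x-y|^{1/2}$ on $4\mathbb B$. By symmetry of $H$, this derivative equals $f(x)-f(y)$, where
$$f(x)=\partial_s\,g_{(1-s)Q_t+s\delta_x}(\mu)\big|_{s=0}.$$

Put $\omega^2=w_1(Q_0,Q_1)$. The Lipschitz bound gives $g_R(\mu*\delta_a)\le C\omega^2$ for $R$ on $4\mathbb B$ and $a\in3\mathbb B$. In particular $\Delta\le C\omega$. For $x\in4\mathbb B$ and $s\in[0,1]$,
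$$0\le g_{(1-s)Q_t+s\delta_x}(\mu)\le C\Delta^2+sf(x)+C\omega^2s^2.$$
Taking $s$ of order $\Delta/\omega$ yields $f\ge-C\Delta\omega$ on $4\mathbb B$.

Next, differentiate (3) at $s=0$ with $A=(1-s)\delta_0+s\delta_a$:
$$\int f(x+a)\,Q_t(dx)\le-2g_{Q_t}(\mu,\mu*\delta_a-\mu)\le C\Delta\omega .$$
Integrating over $a\in3\mathbb B$ and using the lower bound gives $\int_{2\mathbb B}|f|\le C\Delta\omega$. Since $f/\Delta$ is uniformly Hölder continuous, $\sup_{\mathbb B}|f|=o(\Delta)$. ∎

**Lemma 4.** *There is a quartic $q$ on $\mathbb R^5$ with a set $Z$ of $32$ nondegenerate local minima such that no nonzero, nonnegative polynomial of degree at most $4$ vanishes on $Z$.*

*Proof.* Let $y_i=z_i^2-1$, $E(z)=\sum_i\prod_{l\ne i}z_l$ and $q=\sum_iy_i^2+\eta E$. For small $\eta$ there is a nondegenerate minimum near each $s\in\{\pm1\}^5$. At this minimum, $y_l=-\eta s_l\partial_lE(s)/4+O(\eta^2)$.

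Every polynomial of degree at most $4$ can be written uniquely as
$$f=a+\sum_iy_ib_i+\sum_{i,l}W_{il}y_iy_l,$$
with $W$ symmetric, $a$ and $b_i$ multilinear, and $\deg b_i\le2$. At the corners $s$ we have $f=a$ and $\partial_if=\partial_ia+2s_ib_i$. So the values and gradients at the corners determine $(a,b)$.

Suppose that, along a sequence $\eta\to0$, polynomials of norm one vanish with their gradients at the $32$ minima. The $W$-part has values $O(\eta^2)$ and gradients $O(\eta)$ there, so $(a,b)=O(\eta)$. Pass to a limit $(\dot a,\dot b,W)$ of $(a/\eta,b/\eta,W)$, in which $W\ne0$. The values give $\dot a=0$. The gradients then give
$$2\dot b_i(s)=\sum_lW_{il}\,s_l\partial_lE(s)\qquad\text{for all }s\in\{\pm1\}^5 .$$
The five polynomials $s_l\partial_lE$ are linearly independent, multilinear and homogeneous of degree $4$. Since $\deg\dot b_i\le2$, we get $W=0$, a contradiction. ∎

*Proof (Theorem 1).* **Building the wells.** Consider the vector of moments of orders $1$ to $4$ of the uniform distribution on $Z$. By Lemma 4 it lies in the interior of the set of all such moment vectors, since no supporting hyperplane passes through it. Nearby vectors are therefore the moments of distributions on one fixed finite set, with weights depending affinely on the vector.

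Choose small disjoint closed balls $\mathcal B_z$ centred at the points $z\in Z$, on which $q$ is strongly convex. Let $Z'$ consist of one point from each ball, and let $\pi$ be uniform on $Z'$. For small $\beta=(\beta_\gamma)$ and $r>0$, take the distribution $p$ as above with
$$\int z^\gamma\,d(\pi-p)=r^{4-|\gamma|}\beta_\gamma,\qquad1\le|\gamma|\le4 .$$
Put $Q=\int\sigma_{rz}\,\pi(dz)$, $P_1=\int\sigma_{rz}\,p(dz)$ and $\nu=Q-P_1$. By Lemma 2 and Taylor's formula, as $r\to0$,
$$r^{-4}\nu=\sum_\gamma\beta_\gamma\,\partial^\gamma\sigma_0/\gamma!+o(1),$$
uniformly in $\beta$ and $Z'$.

Let $f(z)=r^{-4}g_Q(\nu,\sigma_z-\sigma_0)$. By Lemma 2, the affine map $\beta\mapsto(\partial^\gamma f(0))_\gamma$ converges to an invertible linear map. Fix a small $\kappa>0$. For small $r$ we can then choose $\beta$, continuously in $Z'$, so that
$$\partial^\gamma f(0)=\kappa r^{4-|\gamma|}\partial^\gamma q(0),\qquad 1\le|\gamma|\le4.$$
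The fourth derivatives of these functions $f$ are equicontinuous. Hence $r^{-4}f(r\,\cdot)\to\kappa(q-q(0))$ in $C^2$ on bounded sets, uniformly in $Z'$.

Fix a small $r$. Then $f(r\,\cdot)$ has a unique minimizer in each $\mathcal B_z$, which is interior and depends continuously on $Z'$. By Brouwer's theorem we may choose $Z'$ to be the set of these minimizers.

Define $U(x)=g_Q(\nu,\delta_x-\sigma_0)$. By (R), $U(x)=r^4f(z(x))$ near the spheres. On each tube $\mathcal T_z=\{x:z(x)\in r\mathcal B_z\}$, the function $U$ therefore attains its minimum exactly on the sphere that carries $Q$.

**Trapping the model.** Let $\mathcal C$ be the weakly compact convex set of distributions giving mass $1/32$ to each tube. Put $P_\epsilon=(1-\epsilon)Q+\epsilon P_1$, and let $Q_\epsilon$ minimize $\mathbf d(P_\epsilon,\cdot)$ on $\mathcal C$. Then
$$\mathbf d(P_\epsilon,Q_\epsilon)\le\mathbf d(P_\epsilon,Q)=O(\epsilon^2),$$
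so $Q_\epsilon\to Q$ weakly as $\epsilon\to0$. Put $\Delta^2=\mathbf d(Q,Q_\epsilon)$. The representation of $\mathbf d$ and Lemma 3 give
$$\begin{aligned}0\ge\mathbf d(P_\epsilon,Q_\epsilon)-\mathbf d(P_\epsilon,Q)&=\Delta^2+\epsilon\,(\Phi'(Q_\epsilon)-\Phi'(Q))(\nu)\\&=\Delta^2+\epsilon\,(Q_\epsilon-Q)(U)+\epsilon\,o(\Delta).\end{aligned}$$
Since $(Q_\epsilon-Q)(U)\ge0$, we obtain $\Delta=o(\epsilon)$.

The first variation of $\mathbf d(P_\epsilon,\cdot)$ at $Q_\epsilon$ is $x\mapsto g_{Q_\epsilon}(Q_\epsilon-P_\epsilon,\delta_x-\sigma_0)$. Apply Lemma 3 to $(P_\epsilon,Q_\epsilon)$ and then to $(Q,Q_\epsilon)$. Uniformly on $\mathbb B$, the first variation equals
$$\begin{aligned}(\Phi'(Q_\epsilon)-\Phi'(P_\epsilon))(\delta_x-\sigma_0)+o(\epsilon)&=(\Phi'(Q)-\Phi'(P_\epsilon))(\delta_x-\sigma_0)+o(\epsilon)\\&=\epsilon U(x)+o(\epsilon).\end{aligned}$$
For small $\epsilon$ this is nonconstant, so $Q_\epsilon\ne P_\epsilon$.

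By optimality, $Q_\epsilon$ is carried by the minimizers of its first variation in each tube. These lie at positive distance from the tube boundaries. Hence $\mathcal C$ contains a $w_\infty$-neighbourhood of $Q_\epsilon$, and $Q_\epsilon$ is a wrong minimum. ∎

### A.2 Properties of the Hierarchical Cramér Distance

We first couple the roundings. Take independent fair bits $b_j$, and use $\tau_j=\sum_{i\ge1}2^{-i}b_{j+i}$ at level $j$. Since $\tau_{j-1}=(b_j+\tau_j)/2$,
$$R_{j-1}=h_{j-1}\big\lfloor(R_j/h_j+b_j\mathbf 1)/2\big\rfloor .$$
If $R_j\in G_{j-1}$, then $R_{j-1}=R_j$. Otherwise $R_j$ is a point $v$ of level $j$, and $b_j$ sends it to one of its two *parents*
$$v^\pm=v\pm h_j\mathbf 1_S,$$
where $S$ is the set of odd coordinates of $v/h_j$. The bit $b_j$ is independent of $(R_i)_{i\ge j}$. The level-$j$ *children* of a point $v\in G_{j-1}$ are the points $v+h_je$ with $e\in\mathcal N$. It follows that
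$$\varphi_{j-1,v}=\varphi_{j,v}+\tfrac12\sum_{e\in\mathcal N}\varphi_{v+h_je}\qquad(v\in G_{j-1}).\tag{5}$$

From now on, put
$$\nu=Q-P,\qquad t_v=\nu(\varphi_v),\qquad m_j(v)=\nu(\varphi_{j,v}),\qquad c_j=\tfrac12h_j^\alpha,\qquad a_j=c_j/h_j .$$
The sequence $a_j$ is nonincreasing, and $U=\sum_vc_{j(v)}t_v\varphi_v$. We need three identities.

*Mass.* By (5), for $v\in G_i$ and $j\ge i$,
$$m_i(v)=m_j(v)+\tfrac12\sum_{i<l\le j}\ \sum_{e\in\mathcal N}t_{v+h_le}.\tag{6}$$
As $j\to\infty$, $m_j(v)\to\nu(\{v\})$ and the series converges absolutely.

*Curvature.* For $v$ of level $j$,
$$U(v)-\tfrac12\big(U(v^+)+U(v^-)\big)=c_jt_v.\tag{7}$$
Indeed, a hat of level less than $j$ takes at $v$ the mean of its values at $v^\pm$, by the coupling. Among hats of level at least $j$, the only nonzero value at these three points is $\varphi_v(v)=1$.

*Slope.* Put $s_j(v,e)=(U(v+h_je)-U(v))/h_j$. For $v\in G_{j-1}$, applying (7) at $v+h_je$ gives
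$$s_j(v,e)=s_{j-1}(v,e)+a_jt_{v+h_je}.\tag{8}$$

*Proof (Proposition 1).* Let $\Psi(x)=(c_{j(v)}^{1/2}\varphi_v(x))_v$, so that $D_\alpha=\|\nu(\Psi)\|_2^2$ and $\Psi(0)=0$. The nonzero entries of $(\varphi_{j,v}(x))_{v\in G_j}$ are the gaps between $0$, the sorted fractional parts of $x/h_j$, and $1$. This vector is therefore $2/h_j$-Lipschitz in the Euclidean norms. Hence
$$\|\Psi(x)-\Psi(y)\|_2^2\le\sum_jc_j\min(2,4|x-y|^2/h_j^2)\le C_\alpha|x-y|^\alpha .$$
So $D_\alpha$ is finite and $U$ is uniformly continuous. The difference in (U) equals $\mathbb E\|\Psi(X)-P(\Psi)\|_2^2/m$, which gives the third bullet.

For the fourth bullet, the Lipschitz constant of $k_\alpha(\cdot,y)$ is at most
$$\sum_j2a_j\min(1,2|y|/h_j)\le C_\alpha|y|^{\alpha-1}.$$
In (1) we take $\ell(x,y_1,y_2)=k_\alpha(y_1,y_2)-2k_\alpha(x,y_1)$.

If all $t_v$ vanish, then (6) gives $m_j(v)=0$ for $v\ne0$. Also $m_j(0)=0$, because $\nu$ has mass zero. So $P$ and $Q$ have the same roundings at every level, and $P=Q$.

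The scaling follows from $\varphi_{2v}(2x)=\varphi_v(x)$. For $d=1$, the functions $(h_v/2)^{1/2}\varphi_v'$ form the Haar basis of $L^2(\mathbb R)$, and $t_v=\int(F_P-F_Q)\varphi_v'\,dx$. Parseval's identity gives the first bullet. ∎

### A.3 Absence of Wrong Minima

*Proof (Theorem 2).* Suppose the conclusion fails for some $\delta$. Then
$$U(x)\le U(y)\qquad\text{whenever }x\in\operatorname{supp}Q\text{ and }|y-x|<\delta.\tag{9}$$
Otherwise, moving a small fraction of the mass near $x$ to $y$ would reduce the loss to first order. Note that $\nu^+\le Q$ and $\nu^+\ne0$.

**Step 1: $\nu^+$ is carried by the dyadic points.** Draw $X$ from $\nu^+/\|\nu^+\|$, independently of the bits, and let $R_j=R_j(X)$. We claim that almost surely $m_j(R_j)>0$ for all large $j$.

Let $\Pi^\pm$ be the measures that $\nu^\pm$ induce on paths $(R_j)_{j\ge0}$. They are mutually singular, because $X=\lim_jR_j$. Given $R_j$, the coarser roundings have the same law under both. So on the $\sigma$-field of $R_0,\dots,R_j$, the density of $\Pi^-$ with respect to $\Pi^++\Pi^-$ is
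$$\nu^-(\varphi_{j,R_j})\big/|\nu|(\varphi_{j,R_j}).$$
By martingale convergence this tends to $0$ almost everywhere for $\Pi^+$. The claim follows.

Fix $j_0\ge0$ with $\sqrt d\,h_{j_0}<\delta$. Let $\theta$ be the largest $j>j_0$ with $m_j(R_j)\le0$, or $j_0$ if there is none. Then $\theta$ is almost surely finite. For $j>j_0$, the event $\{\theta<j\}$ depends only on $(R_i)_{i\ge j}$, which is independent of $b_j$. Therefore (7) gives
$$\mathbb E\big[\mathbf 1_{\theta<j}\,(U(R_j)-U(R_{j-1}))\big]=\mathbb E\big[\mathbf 1_{\theta<j}\,\mathbf 1_{R_j\notin G_{j-1}}\,c_j\,m_j(R_j)\big].$$
Sum over $j>j_0$. The left side telescopes, and its partial sums are bounded because $U$ is uniformly continuous. By (9),
$$0\ge\mathbb E\big[U(X)-U(R_\theta)\big]=\mathbb E\sum_{j>\theta}\mathbf 1_{R_j\notin G_{j-1}}\,c_j\,m_j(R_j).$$
For $j>\theta$ we have $m_j(R_j)>0$. Hence almost surely $R_j\in G_{j-1}$ for all $j>\theta$, and $X=R_\theta$ is dyadic.

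**Step 2: every $t_v$ is nonpositive.** We first show that for each dyadic $v\ne0$,
$$t_v^+\le\tfrac12\sum_{w\text{ child of }v}t_w^+.\tag{10}$$
If $\nu(\{v\})\le0$, this follows from (6).

Otherwise $v\in\operatorname{supp}Q$. Let $i=j(v)$ and write $v^\pm=v\pm h_ie$. The sum $s_j(v,e)+s_j(v,-e)$ equals $-2a_it_v$ at $j=i$, by (7). It is nonnegative for large $j$, by (9). So (8) gives
$$2a_it_v\le\sum_{j>i}a_j\big(t^+_{v+h_je}+t^+_{v-h_je}\big).$$
Since $a_j\le a_i$, we again obtain (10).

Now sum (10) over all $v$ with $i\le j(v)\le l$. The sums converge, because the hats of each level add up to at most one. Every point has two parents. So the children of level at most $l$ contribute at most $\sum_{i<j(w)\le l}t_w^+$. For the finer children we use $t_w^+\le\nu^+(\varphi_w)$ and, by (5),
$$\sum_{v\in G_l}\ \tfrac12\sum_{j>l}\sum_{e\in\mathcal N}\varphi_{v+h_je}=\sum_{v\in G_l}\big(\varphi_{l,v}-\mathbf 1_{\{v\}}\big)=\mathbf 1_{\mathbb R^d\setminus G_l}.$$
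After cancellation,
$$\sum_{j(v)=i}t_v^+\le\nu^+(\mathbb R^d\setminus G_l).$$
By Step 1 the right side tends to $0$ as $l\to\infty$.

**Step 3: every $t_v$ is zero.** By Step 2 and (8), slopes can only decrease under refinement. So if a point $u$ has a child $w$ with $U(w)<U(u)$, then $u$ is not a local minimum of $U$. By (9), $\nu(\{u\})\le0$.

Suppose that $t_{w_0}<0$. Let $w_1$ be a parent of $w_0$ with the larger value of $U$. By (7), $U(w_1)>U(w_0)$, so $\nu(\{w_1\})\le0$. If $w_1\ne0$, then (6) gives $t_{w_1}\le t_{w_0}/2<0$, and we repeat the argument from $w_1$.

The chain $w_0,w_1,\dots$ contains a child of the origin. This is clear if it reaches the origin. If it does not, its levels decrease strictly to $-\infty$, and
$$\|w_i-w_0\|_\circ\le\sum_{l<i}h_{w_l}<h_{w_i}.$$
For large $i$, the vector $w_i/h_{w_i}$ is then a nonzero integer vector of norm less than $2$. Every such vector lies in $\mathcal N$.

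So the origin has a child $w$ with $t_w<0$. All terms of $U$ are nonpositive, so $U(w)<0=U(0)$. Hence $\nu(\{0\})\le0$. By (6), $m_i(0)\le t_w/2<0$ for all $i<j(w)$. But $m_i(0)\to\nu(\mathbb R^d)=0$ as $i\to-\infty$, a contradiction.

All $t_v$ therefore vanish, so $P=Q$, contrary to assumption. ∎

### A.4 Quantitative Bounds

For $j\ge0$, $R_j$ maps $K$ into $K$. Thus a point of $V$ of level at least $1$ has both parents in $V$, and $t_w=0$ for every $w\notin K$ of level at least $0$. The points of $V$ of level $0$ are the corners $\mathbf 1_S$.

On $K$, the only nonzero hats of level $j\le0$ are $\varphi_{h_j\mathbf 1_S}=\varphi_{\mathbf 1_S}/h_j$. Hence $U(\mathbf 1_S)=c_*t_{\mathbf 1_S}$, and $\|\Psi\|_2^2\le c_*+\frac12$ on $K$.

*Proof (Theorem 3).* Put $\xi_v=\min(Q(v),s(v)/a_L)$ and $\xi=\sum_{v\in V}\xi_v$. Let $T_v$ be the sum of $t_w^+$ over the children $w$ of $v$ with $1\le j(w)\le L$. Note that $m_L(v)\le Q(v)$.

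**Positive coefficients.** Let $v\in V\setminus\{0\}$. By (6), $t_v\le Q(v)+T_v/2$. We also have $t_v\le s(v)/a_L+T_v/2$. For $j(v)\ge1$ this follows from (7) and (8), as in Step 2. For a corner, apply (8) in the direction of the origin: the initial slope is $-c_*t_v$, with $c_*\ge1$ and $a_0=1/2$.

Thus $t_v^+\le\xi_v+T_v/2$. Summing over levels $i,\dots,L$ and cancelling gives
$$\sum_{j(v)=i}t_v^+\le\xi\quad(0\le i\le L),\qquad\text{and so}\qquad T_v\le L\xi .$$

**Negative coefficients.** Let $w\in V\setminus\{0\}$ have $t_w<0$. Let $u$ be a parent of $w$ with the larger value of $U$, or $u=0$ if $w$ is a corner. The slope from $u$ to $w$ is at most $-a_{j(w)}|t_w|$. By (8),
$$s(u)/a_L\ge|t_w|-L\xi .$$
By (6),
$$Q(u)\ge t_u+\tfrac12\big(|t_w|-L\xi\big).$$
For $u=0$ this holds with the convention $t_0:=-\xi$, because $m_0(0)=-\sum_St_{\mathbf 1_S}$.

One of the two left sides is at most $\xi$. Therefore $|t_w|\le2t_u^-+(L+2)\xi$. Induction on the level, together with the bound on positive coefficients, gives
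$$h_v|t_v|\le2(L+3)\xi\qquad(v\in V\setminus\{0\}).$$

**The Wasserstein bound.** Let $f$ be 1-Lipschitz with $f(0)=0$. On $K$,
$$\mathbb Ef(R_L(x))=\sum_{v\in V\setminus\{0\}}f_v\,\varphi_v(x),$$
where $f_v=f(v)$ at corners and $f_v=f(v)-\frac12(f(v^+)+f(v^-))$ elsewhere. In both cases $|f_v|\le h_v$. The left side is within $h$ of $f$, and equals $f$ on $V$. By Kantorovich duality,
$$w_1(P,Q)\le h+\sum_{v\in V\setminus\{0\}}h_v|t_v|\le h+2(L+3)|V|\,\xi .$$
Finally, since $a_L\ge h/2$,
$$\xi\le\sum_v\sqrt{Q(v)s(v)/a_L}\le\sqrt{2|V|\Gamma/h}.\qquad∎$$

*Proof (Theorem 4).* Restrict $\Psi$ to levels at most $L$. This does not change $U$ on $V$. The features are nonnegative, so any two points of the convex hull of $\Psi(K)$ have squared distance at most $B$. The features are also affine along each edge $[x_i,x_i+he_i]$. With $\psi_i=\Psi(x_i+he_i)-\Psi(x_i)$, the objective of an epoch is therefore the convex quadratic
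$$F(\lambda)=D^L_\alpha(P,Q_\lambda)=\Big\|\nu(\Psi)+\frac1N\sum_i\lambda_i\psi_i\Big\|_2^2 .$$

The sample gradients are unbiased and have norm at most $2B/\sqrt N$. The domain has diameter $\sqrt N$. For a convex objective, averaged projected SGD with this step size has expected excess loss at most the product of these two bounds divided by $\sqrt T$ (Shalev-Shwartz and Ben-David, 2014, Chapter 14). Hence
$$\mathbb EF(\bar\lambda)\le\min F+2B/\sqrt T.$$
The final rounding adds a variance of at most $B/(4N)$.

Let $A=\frac1N\sum_i(U(x_i)-U(x_i+he_i))^+$, so that $A\le B$. Set $\lambda_i=A/B$ for the particles facing downhill and $\lambda_i=0$ for the others. This shows $\min F\le F(0)-A^2/B$. Given $Q$, we have $\mathbb EA\ge h\Gamma/|\mathcal N|\ge h\Gamma/2^{d+1}$.

The expected decrease of $D_\alpha^L$ in one epoch is thus at least
$$\frac{h^2\Gamma^2}{4^{d+1}B}-\frac{2B}{\sqrt T}-\frac B{4N}.$$
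Since $0\le D_\alpha^L\le B$, summing over the epochs shows that at $\bar Q$,
$$\mathbb E\,\Gamma^2\le4^{d+1}B^2h^{-2}\Big(\frac1J+\frac2{\sqrt T}+\frac1{4N}\Big).$$
Theorem 3, Jensen's inequality and $|V|\le(2/h)^d$ complete the proof. ∎
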